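# Sharp Worst-Case Estimation Rates for the Stationary Langevin Equation with Ergodic Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sottinen and Viitasaari estimate the mean reversion parameter of the Langevin equation with known ergodic stationary-increment Gaussian noise from the time average of the squared solution. Their rate is given by the variance $w(T)$ of this average. We determine how far the rate can be improved in the worst case. For every such noise and every compact parameter interval we construct an estimator whose mean square error, for any initial condition, is at most of the order
$$
w^*(T)=\inf_{B\ge T}\Big[\frac1B\int_0^B w(e^s)\,\mathrm ds+\frac{B^3}{T^4}\Big].
$$
For every possible order of $w^*$ we construct a noise for which no estimator based on the stationary solution does better. For example, $w(T)\asymp(\log T)^{-a}$ with $0<a<1$ can always be improved to $T^{-4a/(3+a)}$, and for the stationary solution this exponent is sharp.

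## 1 Introduction

This paper is about the accuracy with which $\theta>0$ can be recovered from a path, observed on $[0,T]$, of the Langevin equation
$$
\mathrm dU^{\theta,\xi}_t=-\theta U^{\theta,\xi}_t\,\mathrm dt+\mathrm dG_t,\qquad U_0^{\theta,\xi}=\xi. \tag{1.1}
$$
The noise $G$ is a continuous centered Gaussian process with stationary increments, and its law is known. We assume that the stationary solution $U^\theta$ is ergodic, and denote its autocovariance by $r_\theta$.

Sottinen and Viitasaari [15] studied in this generality the Alternative Estimator (AE) of Hu and Nualart [11], which matches the time average of the squared solution with $r_\theta(0)$. Under the assumptions recalled in Section 2, the AE is consistent for every initial condition, and it is asymptotically normal with variance proportional to
$$
w_\theta(T)=\frac2{T^2}\int_0^T\!\!\int_0^T r_\theta(t-s)^2\,\mathrm ds\,\mathrm dt .
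$$
This may tend to zero very slowly. We ask how much of the slowness is due to the estimator and how much to the model.

The order of $w_\theta$ does not depend on $\theta$, so we write $w=w_1$ and set
$$
L(u)=\int_0^u w(e^s)\,\mathrm ds,\qquad w^*(T)=\inf_{B\ge T}\Big[\frac{L(B)}B+\frac{B^3}{T^4}\Big]. \tag{1.2}
$$
We show that, on compact parameter intervals, a mean square error $O(w^*(T))$ is attainable for every ergodic noise and every initial condition. We also show that this cannot be improved. For every order that $w^*$ can have, there is a noise satisfying all the assumptions of [15] for which $w^*(T)$ is the exact order of the minimax risk for the stationary solution. Some cases are as follows.

| Variance $w(T)$ of the AE | Worst-case minimax mean square error |
|---|---|
| $(\log T)^{-a}$, $1<a\le2$ | $T^{-1}$ |
| $(\log T)^{-1}$ | $T^{-1}(\log T)^{3/4}$ |
| $(\log T)^{-a}$, $0<a<1$ | $T^{-4a/(3+a)}$ |

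The AE has variance of order $1/T$ only when $\int_0^\infty r_\theta(t)^2\,\mathrm dt<\infty$. Our estimator has mean square error $O(1/T)$ as soon as $\int_1^\infty r_\theta(t)^2\,\mathrm dt/t<\infty$, and this condition is sharp in the worst case. At the other extreme, the assumptions of [15] guarantee no rate at all for any estimator based on the stationary solution.

The lower bounds apply in particular to every estimator that is required to work for all initial conditions, as the AE does. They are not claimed for a solution that is known to start from zero and is observed from that moment on; see Section 6.

Much of the work following [15] treats further noises or sharpens the normal approximation for moment estimators; see, e.g., [7, 9, 10]. The classical rate beyond square-integrable covariances has been obtained by likelihood methods. This was done for fractional Brownian noise in [5, 12]. Chigansky and Kleptsyna [8] treated mixed fractional noise, through conditions on the bracket of an innovation martingale. In discrete time, Brouste, Cai and Kleptsyna [4] allow stationary Gaussian noise with a log-integrable spectral density; see also [16]. These likelihood results need a spectral density or an innovation representation. Our upper bound needs neither, and the noises in our lower bound have singular spectra.

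Our tools come from logarithmic potential theory. Its connection with zeros of orthogonal polynomials is classical [14], and so is its role in the prediction of deterministic stationary sequences [1]. See [3] for prediction with singular spectral measures.

Section 2 fixes the setting. In Section 3 we construct the estimator and prove the upper bound. Section 4 contains the lower bound. Examples are given in Section 5, the scope of the results is discussed in Section 6, and Section 7 concludes. All lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Spectral Setting

By a *noise* we mean a continuous centered Gaussian process $(G_t)_{t\in\mathbb R}$ with stationary increments and $G_0=0$ that is not identically zero. Its variance function is
$$
v(t)=\int\frac{2(1-\cos\lambda t)}{\lambda^2}\,\nu(\mathrm d\lambda), \tag{2.1}
$$
where the spectral measure $\nu\ne0$ is symmetric and $\int(1+\lambda^2)^{-1}\nu(\mathrm d\lambda)<\infty$.

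For compactly supported $C^1$ functions we put $\int g\,\mathrm dG=-\int g'(t)G_t\,\mathrm dt$ and $\hat g(\lambda)=\int e^{\mathrm i\lambda t}g(t)\,\mathrm dt$. Then
$$
\mathbf E\Big[\int g\,\mathrm dG\int h\,\mathrm dG\Big]=\int\hat g\,\overline{\hat h}\,\mathrm d\nu. \tag{2.2}
$$

The stationary solution $U^\theta_t=\int_{-\infty}^te^{-\theta(t-s)}\,\mathrm dG_s$ has the spectral measure $\mu_\theta(\mathrm d\lambda)=\nu(\mathrm d\lambda)/(\theta^2+\lambda^2)$. We write $\mu=\mu_1$. With $\operatorname{sinc}x=\sin(x)/x$,
$$
w_\theta(T)=2\iint\operatorname{sinc}^2\frac{T(x-y)}2\,\mu_\theta(\mathrm dx)\mu_\theta(\mathrm dy)\ \ge\ (\mu_\theta\otimes\mu_\theta)\{|x-y|\le1/T\}. \tag{2.3}
$$
Hence all the functions $w_\theta$ have the same order, and they tend to zero if and only if $\nu$ has no atoms. In that case we call the noise *ergodic*.

Assumptions 3.1–3.4 of [15] are the following.

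* **(A1)** The function $v$ is strictly increasing on $[0,\infty)$.
* **(A2)** The noise is ergodic.
* **(A3)** $T^{-1}\int_0^T|r_\theta(t)|\,\mathrm dt=o\big(\sqrt{w_\theta(T)}\big)$ as $T\to\infty$.
* **(A4)** The noise is locally Hölder continuous.

### 2.2 Minimax Setting

Fix $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+<\infty$. An estimator is a measurable function of the path on $[0,T]$. It may depend on $T$, $\Theta$ and $\nu$. Let
$$
\mathrm{Risk}_{\rm st}(T)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbf E\big[(\hat\theta(U^\theta)-\theta)^2\big],\qquad
\mathrm{Risk}(T)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\sup_\xi\mathbf E\big[(\hat\theta(U^{\theta,\xi})-\theta)^2\big].
$$
Here $\xi$ runs over all real random variables, which may depend on $G$. Clearly $\mathrm{Risk}_{\rm st}\le\mathrm{Risk}$, and both are non-increasing in $T$.

**Remark 2.1 (Notation).** Throughout, $T\ge1$. Positive constants $c,C,C_0,\dots$ depend only on the noise and on $\Theta$. The values of $c$ and $C$ may vary. We write $f\asymp g$ if $cg\le f\le Cg$, and $\langle x\rangle=\sqrt{1+x^2}$.

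## 3 Filtered Estimator

### 3.1 Construction

We apply the idea of the AE to the output of a family of filters. Testing a differential equation against derivatives of a spline is known in system identification as the modulating function method [13]. Here the filters are orthonormalized with respect to the noise, and their number may be much larger than $T$.

Let the noise be ergodic, let $n\ge2$ be an integer, and put $A=4n/T$. Let $\beta$ be the $2n$-fold convolution of the uniform density on $[0,T/(2n)]$. Then $\beta\in C^n(\mathbb R)$ is supported on $[0,T]$. The symmetric measure
$$
\sigma(\mathrm d\lambda)=|\hat\beta(\lambda)|^2\,\nu(\mathrm d\lambda)=\operatorname{sinc}(\lambda/A)^{4n}\,\nu(\mathrm d\lambda)
$$
has infinite support and finite moments up to the order $4n-2\ge2n$.

Let $p_0,\dots,p_n$ be the orthonormal polynomials of $\sigma$ with positive leading coefficients. The polynomial $p_k$ has the parity of $k$, and
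$$
\lambda p_k=a_{k+1}p_{k+1}+a_kp_{k-1},\qquad0\le k<n, \tag{3.1}
$$
with $a_0=0$ and $a_1,\dots,a_n>0$. The zeros $x_1<\dots<x_n$ of $p_n$ are real and symmetric about the origin.

Define $g_k$ by $\hat g_k=\mathrm i^kp_k\hat\beta$. This is a real linear combination of $\beta,\beta',\dots,\beta^{(k)}$. Put
$$
Y_k=\int_0^Tg_k(t)U^{\theta,\xi}_t\,\mathrm dt\quad(0\le k\le n),\qquad Y=(Y_0,\dots,Y_{n-1})^\top .
$$
Let $D$ be the antisymmetric tridiagonal $n\times n$ matrix with $D_{k,k+1}=a_{k+1}$ for $0\le k\le n-2$. Let $\mathbf e=(0,\dots,0,1)^\top$ and $M_\vartheta=(\vartheta+D)^{-1}$.

**Proposition 3.1 (Filtered Equation).** *The eigenvalues of $D$ are $\mathrm ix_1,\dots,\mathrm ix_n$. For every $\theta$ and $\xi$,*
$$
Y=M_\theta Z+\eta M_\theta\mathbf e,
$$
*where $Z$ is a standard Gaussian vector in $\mathbb R^n$ and $\eta$ is a real random variable.*

*Proof.* By (3.1), the vector $(\mathrm i^kp_k(x_j))_{k<n}$ is an eigenvector of $D$ with eigenvalue $\mathrm ix_j$.

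The Fourier transform of $-g_k'$ is $\mathrm i\lambda\hat g_k$, so (3.1) also gives $-g_k'=a_{k+1}g_{k+1}-a_kg_{k-1}$. Integrating (1.1) against $g_k$, which vanishes at $0$ and $T$, we obtain
$$
\theta Y_k+a_{k+1}Y_{k+1}-a_kY_{k-1}=Z_k:=\int g_k\,\mathrm dG,\qquad0\le k<n .
$$
By (2.2), the $Z_k$ are independent and standard normal. The claim follows with $\eta=-a_nY_n$. ∎

Thus the initial condition enters only through the scalar $\eta$, which we remove by least squares.

**Definition 3.1 (Filtered Estimator).** Let
$$
S=\min_{\vartheta\in\Theta,\ \alpha\in\mathbb R}|Y-\alpha M_\vartheta\mathbf e|^2,\qquad\Psi(\vartheta)=\sum_{j=1}^n\frac1{\vartheta^2+x_j^2}.
$$
The filtered estimator $\hat\theta_T$ is the point of $\Theta$ that minimizes $|\Psi(\vartheta)-S|$. We take $n=\lceil2bB\rceil$, where $B$ attains the infimum in (1.2) and $b\ge1$ is a fixed number with $\nu([-b,b])>0$.

### 3.2 Rate and Asymptotic Normality

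**Theorem 3.1 (Upper Bound).** *For every ergodic noise,*
$$
\sup_{\theta\in\Theta}\sup_\xi\mathbf E\big[(\hat\theta_T-\theta)^2\big]\le Cw^*(T).
$$
*Moreover, $I_T(\theta)=2\theta^2\sum_j(\theta^2+x_j^2)^{-2}$ satisfies $I_T(\theta)\ge c/w^*(T)\to\infty$. For every interior point $\theta$ of $\Theta$ and every $\xi$,*
$$
\sqrt{I_T(\theta)}\,(\hat\theta_T-\theta)\xrightarrow{\ \mathrm d\ }\mathcal N(0,1).
$$

Assumptions (A1), (A3) and (A4) are not needed here. The proof uses two lemmas. The first one says that removing $\eta$ has a bounded cost.

**Lemma 3.1 (Initial Condition).** *Uniformly in $n$, $T$, $\theta\in\Theta$ and $\xi$,*
$$
\mathbf E\big[(S-|M_\theta Z|^2)^2\big]\le C .
$$

The second one says that a polynomial needs many zeros in order to be small with respect to a measure of low logarithmic energy.

**Lemma 3.2 (Small Polynomials).** *Let $\rho$ be a probability measure on $\mathbb R$ and let $u>0$. Put*
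$$
k_u(x)=\min\big(u,\log^+(1/|x|)\big),\qquad E_u(\rho)=\iint k_u(x-y)\,\rho(\mathrm dx)\rho(\mathrm dy).
$$
*If $y_1,\dots,y_m\in\mathbb R$ satisfy*
$$
\int\prod_{j=1}^m\min(1,|\lambda-y_j|)^2\,\rho(\mathrm d\lambda)\le\tfrac14e^{-2u},
$$
*then $m\ge u/(16E_u(\rho))$.*

The main step is a lower bound for
$$
I=\sum_{j=1}^n\langle x_j\rangle^{-4}\asymp I_T(\theta).
$$
The two terms in (1.2) come from an alternative. Either all $n$ zeros are $O(A)$, or many of them stay in a fixed interval.

**Proposition 3.2 (Information).** *If $n\ge2bT$ and $0<u\le n$, then*
$$
I\ge c\min\Big(\frac{T^4}{n^3},\frac u{L(u)}\Big).
$$

*Proof.* Note that $b\le A\le4n$ and $n/A^4=T^4/(256n^3)$. Let $\kappa\ge2$ be a constant to be chosen below. If $x_n\le\kappa A$, then $I\ge n/(4\kappa^4A^4)$ and we are done. We are also done if $I>n/A^4$. So assume that
$$
x_n>\kappa A,\qquad A^4I\le n. \tag{3.2}
$$

Let $q(\lambda)=\prod_{j<n}(\lambda-x_j)/\langle x_j\rangle$. Since $p_n$ is orthogonal to $q$, we have $\int(\lambda-x_n)q^2\,\mathrm d\sigma=0$. As $x_n\ge b+1$, it follows that
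$$
\int_{-b}^bq^2\,\mathrm d\sigma\le\int_{-\infty}^{x_n}(x_n-\lambda)q^2\,\mathrm d\sigma=\int_{x_n}^\infty(\lambda-x_n)q^2\,\mathrm d\sigma\le\int_{\kappa A}^\infty\lambda q^2\,\mathrm d\sigma. \tag{3.3}
$$

Consider first the right-hand side. For $\lambda\ge A$, the inequality $1+t\le2e^{t^4}$ and (3.2) give
$$
|q(\lambda)|\le\Big(\frac\lambda A\Big)^{n-1}\prod_{j<n}\Big(1+\frac A{\langle x_j\rangle}\Big)\le\Big(\frac\lambda A\Big)^{n-1}2^ne^{A^4I}\le\Big(\frac\lambda A\Big)^{n-1}(2e)^n .
$$
Since $\operatorname{sinc}(\lambda/A)^{4n}\le(A/\lambda)^{4n}$ and $A\le4^n$, the right-hand side of (3.3) is at most
$$
(2e)^{2n}A^3\int_{\kappa A}^\infty\Big(\frac A\lambda\Big)^{2n-1}\frac{\nu(\mathrm d\lambda)}{\lambda^2}\le\Big(\frac C\kappa\Big)^n,
$$
where $C$ does not depend on $\kappa$.

Consider then the left-hand side. For $|\lambda|\le b$ we have $\operatorname{sinc}(\lambda/A)\ge1/2$ and $\langle x\rangle\le(b+2)\max(1,|\lambda-x|)$. Hence
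$$
\frac{|\lambda-x|}{\langle x\rangle}\ge\frac{\min(1,|\lambda-x|)}{b+2}.
$$
Let $\rho$ be the normalized restriction of $\nu$ to $[-b,b]$. Then (3.3) yields
$$
\int\prod_{j<n}\min(1,|\lambda-x_j|)^2\,\rho(\mathrm d\lambda)\le\Big(\frac C\kappa\Big)^n\le\tfrac14e^{-2n}\le\tfrac14e^{-2u},
$$
once $\kappa$ is chosen large enough.

Zeros outside $[-b-1,b+1]$ contribute the factor $1$. By Lemma 3.2, at least $u/(16E_u(\rho))$ zeros lie in this interval, and so $I\ge cu/E_u(\rho)$. Finally, $k_u(x)=\int_0^u\mathbf 1\{|x|\le e^{-s}\}\,\mathrm ds$ and $\rho\le C\mu$. Thus (2.3) gives $E_u(\rho)\le CL(u)$. ∎

*Proof of Theorem 3.1.* Proposition 3.2 with $u=B$ and $n=\lceil2bB\rceil\le3bB$ gives $I\ge c/w^*(T)$. By ergodicity, $w^*(T)\le(L(T)+1)/T\to0$.

The matrix $M_\theta^\top M_\theta=(\theta^2-D^2)^{-1}$ has the eigenvalues $(\theta^2+x_j^2)^{-1}$. Therefore
$$
|M_\theta Z|^2-\Psi(\theta)=\sum_{j=1}^n\frac{\zeta_j^2-1}{\theta^2+x_j^2} \tag{3.4}
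$$
with independent standard normal $\zeta_j$. The variance of (3.4) is $I_T(\theta)/\theta^2\asymp I$. On $\Theta$ we also have
$$
-\Psi'(\vartheta)=I_T(\vartheta)/\vartheta\asymp I,\qquad|\Psi''(\vartheta)|\le CI. \tag{3.5}
$$

Since $\Psi(\hat\theta_T)$ is the point of $\Psi(\Theta)$ closest to $S$, we get $|\hat\theta_T-\theta|\le C|S-\Psi(\theta)|/I$. By Lemma 3.1, the mean square error is at most $C(I+1)/I^2$. It is also at most $(\theta_+-\theta_-)^2$. Hence it is at most $C/I\le Cw^*(T)$.

The third absolute moments of the terms in (3.4) add up to at most $CI$, so Lyapunov's central limit theorem applies. Together with Lemma 3.1 it gives
$$
\theta\,\frac{S-\Psi(\theta)}{\sqrt{I_T(\theta)}}\xrightarrow{\ \mathrm d\ }\mathcal N(0,1).
$$
If $\theta$ is an interior point, then $S=\Psi(\hat\theta_T)$ with probability tending to one. On that event, (3.5) and consistency show that
$$
S-\Psi(\theta)=-(1+o_{\mathbf P}(1))\,\frac{I_T(\theta)}\theta\,(\hat\theta_T-\theta).
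$$
This proves the asymptotic normality. ∎

**Remark 3.1 (Absolutely Continuous Components).** The proof of $I\ge c\min(T^4/n^3,u/E_u(\rho))$ works for every probability measure $\rho\le C\nu$ supported on $[-b,b]$. If $\nu$ has a non-zero absolutely continuous part, we can choose $b$ and $\rho$ so that $\rho$ has a bounded density. Then $E_u(\rho)$ is bounded, and $n=\lceil2bT\rceil$ gives $\mathrm{Risk}(T)\le C/T$. So an ergodic noise with a slower minimax rate must have a purely singular spectrum.

## 4 Lower Bound

**Definition 4.1 (Profile).** A *profile* is a continuous non-increasing function $\omega\colon[0,\infty)\to(0,1]$ such that $\omega=1$ on $[0,1]$, $\omega(u)\to0$ as $u\to\infty$, and $u^2\omega(u)$ is non-decreasing.

Corollary 5.1 will show that profiles produce every possible order of $L$, and hence of $w^*$.

**Theorem 4.1 (Lower Bound).** *For every profile $\omega$ there is a noise satisfying (A1)–(A4) such that, for all $T\ge1$,*
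$$
w(T)\asymp\omega(\log T)\qquad\text{and}\qquad\mathrm{Risk}_{\rm st}(T)\asymp\mathrm{Risk}(T)\asymp w^*(T).
$$

### 4.1 Construction of the Noise

A thin Cantor measure gives the required $w$, but it is not enough. A process with compactly supported spectrum is analytic, so under ergodicity any piece of the path determines $\theta$. We therefore add small Cantor clusters along finer and finer grids of frequencies. They limit what can be extrapolated from $[0,T]$, while carrying little information themselves.

**The Cantor measures.** For $k\ge1$ choose $u_k>1$ with $\omega(u_k)=2^{-k}$. Then $u_{k+1}\ge\sqrt2\,u_k$. Put $\varepsilon_k=2^{-\lceil20u_k\rceil}$. Since $20(\sqrt2-1)>8$,
$$
\varepsilon_k/\varepsilon_{k+1}\text{ is an integer}\ge2^8,\qquad\varepsilon_k\le2^{-8k},\qquad u_k\le\log(1/\varepsilon_k)\le15u_k. \tag{4.1}
$$
For $k\ge0$ let $\rho_k$ be the law of $\sum_{p>k}\delta_p\varepsilon_p$, where the $\delta_p$ are independent and uniform on $\{0,1\}$. This measure has no atoms, and it is supported on $[0,2\varepsilon_{k+1}]\subset[0,2^{-k}]$. Let $K(u)=\#\{k\ge1:\varepsilon_k\ge e^{-u}\}$.

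**Lemma 4.1 (Local Mass).** *For $u\ge0$ we have $\omega(u)\le2^{-K(u)}\le450\,\omega(u)$. For every $x$ in the support of $\rho_k$,*
$$
\rho_k\big([x-e^{-u},x+e^{-u}]\big)\ge\tfrac12\min\big(1,2^k\omega(u)\big).
$$

**The grids.** Let $\Lambda(u)=\int_0^u\omega(s)\,\mathrm ds$ and $N(u)=u/\Lambda(u)$. The function $N$ is continuous and non-decreasing, with $N(1)=1$ and $N(u)\to\infty$. Also, $N(su)\le sN(u)$ for $s\ge1$.

Choose $1=B_0<B_1<\cdots$ with $N(B_j)=2^j$, and put
$$
A_j=\Lambda(B_j)^{1/4},\qquad T_j=B_j/A_j .
$$
The sequence $A_j\ge1$ is non-decreasing, and
$$
T_j=2^jA_j^3,\qquad\frac{\Lambda(B_j)}{B_j}=\frac{B_j^3}{T_j^4}=2^{-j},\qquad B_j\ge T_j\ge2^j. \tag{4.2}
$$

Let $\mathcal J$ be the set of pairs of integers $(j,l)$ with $j\ge1$ and $l\ge4B_j$. Every $l$ that occurs is at least $8$, and it occurs with at most $l$ values of $j$.

Put $k(l)=\lceil9\log_2l\rceil$, and let $\rho_{j,l}$ be the translate of $\rho_{k(l)}$ by $l/(4T_j)$. Since $2^{-k(l)}\le1/l\le1/(4T_j)$, this measure is supported on the *cell*
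$$
\Big[\frac l{4T_j},\frac{l+1}{4T_j}\Big]\subset[A_j,\infty).
$$

**The noise.** Define
$$
\nu^+=\rho_0+\sum_{(j,l)\in\mathcal J}l^{-9}\rho_{j,l},\qquad\nu(E)=\nu^+(E)+\nu^+(-E).
$$
This is a finite symmetric measure. We call $\rho_0$, the $\rho_{j,l}$ and their reflections *clusters*. For the rest of this section, $G$ is the noise with spectral measure $\nu$.

**Lemma 4.2 (Assumptions).** *The noise $G$ satisfies (A1)–(A4), and $w(T)\asymp\omega(\log T)$. In particular, $L\asymp\Lambda$.*

### 4.2 Information Bound

Let $\mathcal E_j$ be the complex linear span of the functions $z\mapsto e^{\mathrm itz}$ with $|t|\le T_j/2$. Let $\|\cdot\|$ be the norm of $L^2(\mu)$. The $j$th grid controls the growth of the elements of $\mathcal E_j$.

**Lemma 4.3 (Growth).** *There is a constant $C_0$ such that, for all $j\ge1$, $R\ge A_j$ and $f\in\mathcal E_j$,*
$$
\max_{z\in\mathbb C,\,|z|\le3R}|f(z)|\le e^{C_0T_jR}\|f\|.
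$$
*If $f$ also vanishes at $z_1,\dots,z_m\in[-R,R]$, counted with multiplicity, then*
$$
|f(\lambda)|\le e^{C_0T_jR}\|f\|\prod_{p=1}^m\frac{|\lambda-z_p|}{2R},\qquad\lambda\in[-R,R]. \tag{4.3}
$$

The next lemma is a converse of Lemma 3.2 for the clusters.

**Lemma 4.4 (Placing Zeros).** *Let $B\ge1$, $s\ge1$ and $2^k\ge s^3$. There are $m\le5+8N(B)/s$ points $z_1,\dots,z_m$ in the support of $\rho_k$ such that, for all $\lambda$ in this support,*
$$
\prod_{p=1}^m\min(1,|\lambda-z_p|)\le e^{-B}.
$$

Together, the two lemmas show that few directions in $\mathcal E_j$ see the low frequencies.

**Proposition 4.1 (Few Informative Directions).** *For every $j\ge1$ and $R\in\{2,4,8,\dots\}$ there is a subspace of $\mathcal E_j$ of finite codimension $m_R$ on which*
$$
\int\frac{|f(\lambda)|^2}{1+\lambda^2}\,\mu(\mathrm d\lambda)\le\frac2{R^2}\|f\|^2. \tag{4.4}
$$
*The subspaces can be chosen so that $\sum_Rm_RR^{-4}\le C2^j$.*

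*Proof.* The set $\{|\lambda|>R\}$ contributes at most $R^{-2}\|f\|^2$ to (4.4). So it is enough to ensure that
$$
\mu(\mathbb R)\,|f(\lambda)|^2\le R^{-2}\|f\|^2\quad\text{for $\mu$-almost all }\lambda\in[-R,R]. \tag{4.5}
$$

Suppose first that $R\ge A_j$. We require $f$ to vanish at the origin to the order $m=\lceil C_1T_jR\rceil$. By (4.3), $|f|\le e^{C_0T_jR}2^{-m}\|f\|$ on $[-R,R]$. This gives (4.5) if $C_1$ is large enough. Thus
$$
m_R\le CT_jR. \tag{4.6}
$$

Suppose then that $R<A_j$. The support of $\rho_{i,l}$ can meet $[-R,R]$ only if $A_i\le R$ and $l\le4T_iR$. In particular, $i<j$. Every cluster that meets $[-R,R]$ is supported on $[-2A_j,2A_j]$.

To each of these clusters we apply Lemma 4.4, translated or reflected as needed, with $B=C_2B_j$ for a constant $C_2\ge1$. We take $s=1$ for $\rho_0$ and $s=l^3$ for $\rho_{i,l}$. We require $f$ to vanish at all the resulting points, counted with multiplicity.

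Now use (4.3) with $2A_j$ in place of $R$. Each factor in the product is at most $\min(1,|\lambda-z_p|)$. Hence
$$
|f|\le e^{(2C_0-C_2)B_j}\|f\|
$$
on each of these clusters. As $R\le B_j$, this gives (4.5) if $C_2$ is large enough. Since $N(C_2B_j)\le C_22^j$ and $\sum_{\mathcal J}l^{-3}<\infty$, the number of conditions satisfies
$$
m_R\le C2^j+CR\sum_{i<j:\,A_i\le R}T_i. \tag{4.7}
$$

Finally, we sum (4.6) and (4.7) over dyadic $R$ and use (4.2):
$$
\sum_R\frac{m_R}{R^4}\le C2^j+C\sum_{i\le j}T_i\sum_{R\ge A_i}\frac1{R^3}\le C2^j+C\sum_{i\le j}\frac{T_i}{A_i^3}\le C2^j .\qquad∎
$$

*Proof of Theorem 4.1.* By Lemma 4.2 and Theorem 3.1, it remains to show that $\mathrm{Risk}_{\rm st}(T)\ge cw^*(T)$.

Let $j\ge1$ and consider first $T=T_j$. By stationarity, we may take the observation interval to be $[-T_j/2,T_j/2]$. Let $\mathbf P_\theta$ be the law of $U^\theta$ on this interval.

Fix finitely many distinct times $t_p$ in the interval, and let $\Sigma_\theta$ be the covariance matrix of $(U^\theta_{t_p})$. This is the Gram matrix of the functions $e^{\mathrm it_p\lambda}$ in $L^2(\mu_\theta)$. It is positive definite, because $\mu_\theta$ has no atoms. Let $H$ be the Gram matrix of the same functions for the measure $(1+\lambda^2)^{-1}\mu(\mathrm d\lambda)$.

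The eigenvalues $h_1\ge h_2\ge\cdots$ of $\Sigma_1^{-1/2}H\Sigma_1^{-1/2}$ lie in $(0,1]$. By Proposition 4.1 and the min–max principle, at most $m_R$ of them exceed $2R^{-2}$. Grouping them into the intervals $(2R^{-2},8R^{-2}]$, we get
$$
\sum_ph_p^2\le64\sum_Rm_RR^{-4}\le C2^j .
$$

Let $\theta$ and $\theta'=\theta+\delta$ belong to $\Theta$, with $\delta>0$. Comparing spectral measures shows that
$$
0\le\Sigma_\theta-\Sigma_{\theta'}\le C\delta H,\qquad\Sigma_{\theta'}\ge c\Sigma_1 .
$$
So the ordered eigenvalues $\gamma_p$ of $\Sigma_{\theta'}^{-1/2}(\Sigma_\theta-\Sigma_{\theta'})\Sigma_{\theta'}^{-1/2}$ satisfy $0\le\gamma_p\le C\delta h_p$. The Kullback–Leibler divergence is therefore
$$
\mathrm{KL}\big(\mathcal N(0,\Sigma_\theta)\,\|\,\mathcal N(0,\Sigma_{\theta'})\big)=\frac12\sum_p\big[\gamma_p-\log(1+\gamma_p)\big]\le\frac14\sum_p\gamma_p^2\le C\delta^22^j. \tag{4.8}
$$
The constant does not depend on the times $t_p$. Along an increasing sequence of finite sets with dense union, the left-hand side converges to $\mathrm{KL}(\mathbf P_\theta\|\mathbf P_{\theta'})$. Hence the same bound holds for the whole path.

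We conclude by Le Cam's two-point argument [17, Chapter 2]. Take $\delta=c2^{-j/2}\le\theta_+-\theta_-$, with $c$ so small that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every estimator then errs by at least $\delta/2$ with probability at least $1/4$ under one of the two laws. Thus
$$
\mathrm{Risk}_{\rm st}(T_j)\ge\delta^2/16\ge c2^{-j}.
$$

For general $T\ge1$ choose $j\ge1$ with $T_{j-1}\le T\le T_j$. By monotonicity, $\mathrm{Risk}_{\rm st}(T)\ge c2^{-j}$. Take $B=\max(T,B_{j-1})$ in (1.2). Since $L\asymp\Lambda$, (4.2) gives
$$
w^*(T)\le\frac C{N(B_{j-1})}+\max\Big(\frac1T,\frac{B_{j-1}^3}{T_{j-1}^4}\Big)\le C2^{-j}.
$$
This completes the proof. ∎

## 5 Examples

### 5.1 Prescribed Rates

The bound of Theorem 3.1 is attained whatever its order is.

**Corollary 5.1 (Sharpness at Every Rate).** *Let $G$ be any ergodic noise, with functions $L$ and $w^*$ given by (1.2). There is a noise satisfying (A1)–(A4) whose functions (1.2) have the same orders on $[1,\infty)$, and for which $\mathrm{Risk}_{\rm st}(T)\asymp w^*(T)$.*

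*Proof.* Let $\tau(x,y)=1+\log^+(1/|x-y|)$. By ergodicity, $\tau$ is finite $\mu\otimes\mu$-almost everywhere. We have
$$
\tfrac12\min(u,\tau-1)\le\int_0^u\operatorname{sinc}^2\frac{e^s(x-y)}2\,\mathrm ds\le2\min(u,\tau).
$$
By (2.3), and since $L(1)>0$, it follows for $u\ge1$ that
$$
L(u)\asymp\iint\frac{u\tau}{u+\tau}\,\mathrm d\mu\,\mathrm d\mu=\int_0^u\omega_0(s)\,\mathrm ds,\qquad\omega_0(s)=\iint\frac{\tau^2}{(s+\tau)^2}\,\mathrm d\mu\,\mathrm d\mu .
$$
The function $\omega_0$ decreases to zero, and $s^2\omega_0(s)$ increases. So $\omega=\min(1,\omega_0/\omega_0(1))$ is a profile, and Theorem 4.1 applies. ∎

### 5.2 Classical Rate

**Corollary 5.2 (Classical Rate).** *If $\int_1^\infty r_\theta(t)^2\,\mathrm dt/t<\infty$ for some $\theta$, then $\mathrm{Risk}(T)\le C/T$. Conversely, for every profile with $\int_0^\infty\omega(u)\,\mathrm du=\infty$ there is a noise satisfying (A1)–(A4) with $w(T)\asymp\omega(\log T)$ and $T\,\mathrm{Risk}_{\rm st}(T)\to\infty$.*

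*Proof.* Since $w_\theta(T)=4T^{-2}\int_0^T(T-t)r_\theta(t)^2\,\mathrm dt$, Fubini's theorem gives
$$
\int_0^\infty w_\theta(e^s)\,\mathrm ds=\int_0^1(4-2t)r_\theta(t)^2\,\mathrm dt+2\int_1^\infty\frac{r_\theta(t)^2}t\,\mathrm dt .
$$
So the integral condition means that $L$ is bounded. In that case $\nu$ has no atoms, by (2.3), and $B=T$ gives $w^*(T)\le C/T$.

For the converse, use Theorem 4.1 and note that
$$
Tw^*(T)\ge\inf_{A\ge1}\big[L(T)/A+A^3\big]\ge L(T)^{3/4}\to\infty.\qquad∎
$$

The first claim covers every noise with $r_\theta(t)=O((\log t)^{-\gamma})$ for some $\gamma>1/2$.

### 5.3 Logarithmic and Slower Rates

**Corollary 5.3 (Logarithmic Rates).** *If $w(T)=O((\log T)^{-a})$, then for $T\ge2$*
$$
\mathrm{Risk}(T)\le C\begin{cases}T^{-4a/(3+a)},&0<a<1,\\ T^{-1}(\log T)^{3/4},&a=1,\\ T^{-1},&a>1.\end{cases}
$$
*For every $a\in(0,2]$ there is a noise satisfying (A1)–(A4) with $w(T)\asymp(\log T)^{-a}$ for which $\mathrm{Risk}_{\rm st}(T)$ has exactly this order.*

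*Proof.* Let $\omega(u)=\min(1,u^{-a})$, which is a profile for $a\le2$. In the three cases, $\Lambda(B)/B$ has the order $B^{-a}$, $B^{-1}\log B$ and $B^{-1}$. This decreasing term balances the increasing term $B^3/T^4$ at $B\asymp T^{4/(3+a)}$, $B\asymp T(\log T)^{1/4}$ and $B\asymp T$, respectively. Now apply Theorems 3.1 and 4.1. ∎

**Corollary 5.4 (No Universal Rate).** *For every positive function $h$ with $h(T)\to0$ there is a noise satisfying (A1)–(A4) for which $\mathrm{Risk}_{\rm st}(T)/h(T)\to\infty$.*

*Proof.* Choose $u_0=1$ and $u_k\ge2u_{k-1}$ so that $\sqrt{h(T)}\le2^{-k-1}$ whenever $k\ge1$ and $T^2\ge u_k$. Set $\omega(u_k)=2^{-k}$ and interpolate by power functions. This gives a profile with $\omega(T^2)\ge\sqrt{h(T)}$ for large $T$.

For the noise of Theorem 4.1, we have $L(B)/B\ge c\,\omega(T^2)$ if $B\le T^2$, and $B^3/T^4\ge1$ otherwise. Hence $w^*(T)\ge c\sqrt{h(T)}$ for large $T$. ∎

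## 6 Discussion on the Scope of the Results

### 6.1 The Zero-Initial Solution

Theorem 3.1 covers the solution $X^\theta_t=U^\theta_t-e^{-\theta t}U^\theta_0$ that starts from zero. If this starting point is known, the transient term may carry additional information, which Theorem 4.1 does not bound.

The lower bound does hold for $X^\theta$ observed on a window of length $T$ that begins late enough, depending on $T$. To see this, let $T\le T_j$, let the window be centered at $t_0$, and let $f(z)=\sum_p\alpha_pe^{\mathrm it_pz}$ with $|t_p|\le T/2$. Then
$$
\sum_p\alpha_pX^\theta_{t_0+t_p}=\sum_p\alpha_pU^\theta_{t_0+t_p}-e^{-\theta t_0}f(\mathrm i\theta)\,U^\theta_0 .
$$
By Lemma 4.3, $|f(\mathrm i\theta)|/\|f\|$ is bounded on $\mathcal E_j$. So the two covariance matrices differ by a matrix of rank at most two, whose eigenvalues relative to $\Sigma_\theta$ are $O(e^{-\theta t_0})$ uniformly in the choice of the times. By the identity in (4.8), the law of $X^\theta$ on the window converges in total variation to the stationary law as $t_0\to\infty$. The two-point bound therefore carries over.

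### 6.2 Individual Noises and Exact Observations

The rate $w^*$ is the best one that can be guaranteed from the order of $L$. A particular noise may allow a faster rate, as Remark 3.1 shows.

The lower bound applies also to discrete samples of the stationary solution, since they are functions of the path. The upper bound uses exact continuous observations and exact knowledge of $\nu$. Its filters involve derivatives of high order, and we make no claim about their stability under measurement errors.

## 7 Conclusions

For the Langevin equation with known ergodic Gaussian noise and a compact parameter interval, the rate $w$ of [15] can always be replaced by the rate $w^*$ in (1.2), whatever the initial condition. For the stationary solution no better general bound exists, even under all the assumptions of [15]. In this worst-case sense, the boundary of the classical rate is the convergence of $\int_1^\infty r_\theta(t)^2\,\mathrm dt/t$. Beyond that boundary, a logarithmic rate of the AE still guarantees a polynomial rate for a better estimator, while ergodicity alone guarantees no rate.

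## Appendix A. Proofs of Lemmas

*Proof of Lemma 3.1.* Put $y=M_\theta Z$. Choosing $\vartheta=\theta$ and $\alpha=\eta$ shows that $S\le|y|^2$.

For the other direction, let $F=M_\theta\operatorname{span}\{\mathbf e,D\mathbf e\}$, and let $\Pi_\vartheta$ be the orthogonal projection onto $M_\vartheta F$. This space has constant dimension, at most two. It contains both
$$
M_\vartheta M_\theta(\theta+D)\mathbf e=M_\vartheta\mathbf e\qquad\text{and}\qquad M_\vartheta M_\theta(\vartheta+D)\mathbf e=M_\theta\mathbf e .
$$
Thus $|Y-\alpha M_\vartheta\mathbf e|^2\ge|y|^2-|\Pi_\vartheta y|^2$, and
$$
0\le|y|^2-S\le\sup_{\vartheta\in\Theta}|\Pi_\vartheta y|^2 .
$$

The projection $\Pi=\Pi_\vartheta$ is smooth in $\vartheta$. Differentiate $\Pi M_\vartheta f=M_\vartheta f$ for $f\in F$, using $M_\vartheta'=-M_\vartheta^2$. This gives $\Pi'\Pi=-(1-\Pi)M_\vartheta\Pi$. Also, $\Pi'=\Pi'\Pi+(\Pi'\Pi)^\top$ and $\|M_\vartheta\|\le1/\theta_-$. Consequently, the Hilbert–Schmidt norms of $\Pi_\vartheta M_\theta$ and $\Pi'_\vartheta M_\theta$ are bounded by a constant depending only on $\Theta$. Now
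$$
\sup_{\vartheta\in\Theta}|\Pi_\vartheta y|\le|\Pi_\theta M_\theta Z|+\int_\Theta|\Pi'_\vartheta M_\theta Z|\,\mathrm d\vartheta .
$$
For any matrix $Q$ we have $\mathbf E|QZ|^4\le3\|Q\|_{\rm HS}^4$. The claim follows from Minkowski's inequality. ∎

*Proof of Lemma 3.2.* We use the one-dimensional boundedness principle of potential theory (cf. [6]), and include its proof.

Write $E=E_u(\rho)>0$ and $P(x)=\int k_u(x-y)\,\rho(\mathrm dy)$. The set $F=\{P\le2E\}$ is closed, and $\rho(F)\ge1/2$ by Markov's inequality. Let $y\in\mathbb R$. If $F\cap[y,\infty)$ is non-empty, let $y^+$ be its smallest point. As $k_u$ is even and non-increasing on $[0,\infty)$,
$$
\int_{F\cap[y,\infty)}k_u(x-y)\,\rho(\mathrm dx)\le P(y^+)\le2E .
$$
The same holds to the left of $y$. Hence $\int_Fk_u(x-y)\,\rho(\mathrm dx)\le4E$ for every $y$.

Let $F'$ be the set where $\prod_j\min(1,|\lambda-y_j|)\le e^{-u}$. By the hypothesis and Markov's inequality, $\rho(F')\ge3/4$. On $F'$ we have $\sum_jk_u(\lambda-y_j)\ge u$. Therefore
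$$
\frac u4\le\int_{F\cap F'}\sum_{j=1}^mk_u(\lambda-y_j)\,\rho(\mathrm d\lambda)\le4mE .\qquad∎
$$

*Proof of Lemma 4.1.* Write $K=K(u)$. If $K\ge1$, then $u\ge u_K$ by (4.1), so $\omega(u)\le2^{-K}$. For $K=0$ this is trivial. Also $u<15u_{K+1}$, so $\omega(u)\ge\omega(15u_{K+1})\ge2^{-K-1}/225$.

Two points in the support of $\rho_k$ that have the same digits $\delta_p$ for $k<p\le K+1$ differ by at most $2\varepsilon_{K+2}<e^{-u}$. So the interval has mass at least $\min(1,2^{k-K-1})$, and the second claim follows. ∎

*Proof of Lemma 4.2.* The measure $\nu$ has no atoms, which is (A2). By (2.1), $v(t)\le\nu(\mathbb R)t^2$. So $G$ has a version that is locally Hölder continuous of every order below $1$, which gives (A4).

*Assumption (A1).* For $t>0$ we have $v'(t)=4t\int\operatorname{sinc}(\lambda t)\,\nu^+(\mathrm d\lambda)$. Let $k\ge0$ be the number of indices $p$ with $\varepsilon_pt>1/4$. The measure $\rho_0$ is distributed as follows.

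* The interval $[0,2\varepsilon_{k+1}]$ has mass $2^{-k}$, and there $\operatorname{sinc}(\lambda t)\ge0.95$.
* If $k\ge1$, the interval $[\varepsilon_k,2\varepsilon_k]$ has mass $2^{-k}$, and there $\operatorname{sinc}(\lambda t)\ge-1/4$.
* For $1\le p<k$, the interval $[\varepsilon_p,2\varepsilon_p]$ has mass $2^{-p}$, and there $|\operatorname{sinc}(\lambda t)|\le4\cdot2^{-8(k-p)}$.

If $k\ge1$, then $t>1/(4\varepsilon_k)\ge2^k$. Hence, in all cases,
$$
\int\operatorname{sinc}(\lambda t)\,\rho_0(\mathrm d\lambda)\ge2^{-k}\Big(0.95-\frac14-\frac4{127}\Big)\ge\frac12\min(1,1/t).
$$
The rest of $\nu^+$ is supported on $[1,\infty)$ and has mass at most $\sum_{l\ge8}l^{-8}<1/4$. Its contribution is at most $\frac14\min(1,1/t)$ in absolute value. Thus $v'(t)>0$.

*The order of $w$ and Assumption (A3).* Let $K=K(\log T)$, so that $2^{-K}\asymp\omega(\log T)$ and $2^K\le T$. Since $\mu_\theta\ge c\rho_0$, Lemma 4.1 and (2.3) give $w_\theta(T)\ge c2^{-K}$.

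For the upper bounds, let $\chi_k(t)=\prod_{p>k}|\cos(\varepsilon_pt/2)|$ be the modulus of the characteristic function of $\rho_k$. For $q>k$, the partial product
$$
\chi_{k,q}(t)=\prod_{k<p\le q}|\cos(\varepsilon_pt/2)|
$$
has the period $2\pi/\varepsilon_q$, by (4.1). No non-empty signed sum of distinct $\varepsilon_p$ vanishes. Expanding $\prod_p(1+\cos\varepsilon_pt)/2$ therefore shows that $\chi_{k,q}^2$ has the mean $2^{-(q-k)}$.

The mean of $\chi_{k,q}$ itself is at most $(2/3)^{q-k}$. Indeed, for $q=k+1$ it equals $2/\pi$. On each period of $\chi_{k,q}$, the next factor $|\cos(\varepsilon_{q+1}t/2)|$ exceeds its own average over that period by at most $\pi\varepsilon_{q+1}/\varepsilon_q\le\pi/256$. A period of $\chi_{k,q+1}$ consists of whole periods of $\chi_{k,q}$. So each new factor multiplies the mean by at most $2/\pi+\pi/256<2/3$.

Write $[h]_s=\big(T^{-1}\int_{-2T}^{2T}|h(t)|^s\,\mathrm dt\big)^{1/s}$ for $s=1,2$. If $k<K$, then $\chi_k\le\chi_{k,K}$, and the latter has the period $2\pi/\varepsilon_K\le2\pi T$. Hence
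$$
[\chi_k]_1\le C(2/3)^{K-k},\qquad[\chi_k]_2\le C2^{-(K-k)/2}.
$$
These bounds are trivial for $k\ge K$.

Let $\hat\nu(t)=\int\cos(\lambda t)\,\nu(\mathrm d\lambda)$. Then $|\hat\nu|\le2\chi_0+2\sum_{\mathcal J}l^{-9}\chi_{k(l)}$. We have $2^{k(l)/2}\le(3/2)^{k(l)}\le2l^6$ and $\sum_{\mathcal J}l^{-3}<\infty$. So Minkowski's inequality gives
$$
[\hat\nu]_1\le C(2/3)^K,\qquad[\hat\nu]_2\le C2^{-K/2}.
$$

The covariance $r_\theta$ is the convolution of $\hat\nu$ with $e^{-\theta|t|}/(2\theta)$. On $[0,T]$, the values of $\hat\nu$ outside $[-2T,2T]$ contribute at most $Ce^{-\theta T}\le C2^{-K}$. By Young's inequality,
$$
\frac1T\int_0^T|r_\theta(t)|\,\mathrm dt\le C(2/3)^K,\qquad w_\theta(T)\le\frac4T\int_0^Tr_\theta(t)^2\,\mathrm dt\le C2^{-K}.
$$
Thus $w_\theta(T)\asymp\omega(\log T)$. The ratio in (A3) is at most $C(2\sqrt2/3)^K$, which tends to zero. ∎

*Proof of Lemma 4.3.* We use two classical facts [2]. If $g$ is entire of exponential type at most $T$ and bounded on $\mathbb R$, with supremum $\|g\|_\infty$ there, then
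$$
\|g'\|_\infty\le T\|g\|_\infty,\qquad|g(z)|\le e^{T|\operatorname{Im}z|}\|g\|_\infty .
$$
The first one is Bernstein's inequality. We apply it in the way that is standard in sampling theory.

Write $T=T_j$ and assume $\|f\|=1$. For each $l\ge4B_j$ we have $\int|f|^2(1+\lambda^2)^{-1}\,\mathrm d\rho_{j,l}\le l^9$. So the corresponding cell contains a point $\lambda$ with $|f(\lambda)|^2\le l^9(1+\lambda^2)$. The same holds for the reflected cell. Since $l\le4T|\lambda|$ and $|\lambda|\ge1$, these points satisfy
$$
|f(\lambda)|\le C(T|\lambda|)^6 .
$$
Let $\mathcal S$ consist of those points that lie outside $(-R,R)$. Every closed interval of length $1/(2T)$ in $[R,\infty)$ contains a whole cell. Hence every real $x$ with $|x|\ge R$ is within $1/(2T)$ of $\mathcal S$.

Divide $[-R,R]$ into $q=\lceil2TR\rceil$ equal intervals with midpoints $y_1,\dots,y_q$. Every point of $[-R,R]$ is within $1/(2T)$ of a midpoint. Define
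$$
g(z)=f(z)\,\operatorname{sinc}\Big(\frac z{18R}\Big)^{q+6}\prod_{p=1}^q\frac{z-y_p}R .
$$
This function is bounded on $\mathbb R$. As $q+6\le9TR$, its exponential type is at most $T$. It vanishes at the midpoints, and for $\lambda\in\mathcal S$,
$$
|g(\lambda)|\le C(T|\lambda|)^6\Big(\frac{18R}{|\lambda|}\Big)^{q+6}\Big(\frac{2|\lambda|}R\Big)^q=C(18TR)^6\,36^q\le e^{CTR}.
$$
Bernstein's inequality now gives $\|g\|_\infty\le e^{CTR}+\frac12\|g\|_\infty$. Consequently, $|g(z)|\le2e^{(C+3)TR}$ for $|z|=3R$.

On this circle $|z-y_p|\ge2R$ and $|\operatorname{sinc}(z/(18R))|\ge1/2$, so $|f|\le2^6|g|$. The first claim follows from the maximum principle.

To obtain (4.3), apply the maximum principle on the same disc to $f(z)/\prod_p(z-z_p)$, using $|z-z_p|\ge2R$ on the boundary. ∎

*Proof of Lemma 4.4.* Let $J=\int_0^B\min(1,s^3\omega(u))\,\mathrm du$. We first show that
$$
J\ge\min\big(B,s\Lambda(B)/2\big). \tag{A.1}
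$$
If $s^3\omega(B)\ge1$, then $J=B$. Otherwise choose $u_*\in[1,B)$ with $s^3\omega(u_*)=1$. Since $u^2\omega(u)$ is non-decreasing, $\omega(u_*/s)\le s^2\omega(u_*)=1/s$. Splitting the integral at $u_*/s$ gives $\int_0^{u_*}\omega(u)\,\mathrm du\le2u_*/s$. Therefore
$$
\Lambda(B)\le\frac{2u_*}s+\frac{J-u_*}{s^3}\le\frac{2J}s,
$$
which proves (A.1).

Let $m=\lceil4\max(1,2N(B)/s)\rceil$. Then $m\le5+8N(B)/s$, and $mJ\ge4B$ by (A.1). Let $z_p$ be the smallest point at which the continuous distribution function of $\rho_k$ equals $p/m$. These points lie in the support of $\rho_k$, and a closed interval of mass $\alpha$ contains at least $m\alpha-1$ of them. By Lemma 4.1, for $\lambda$ in the support,
$$
\sum_{p=1}^m\log^+\frac1{|\lambda-z_p|}\ge\int_0^B\#\{p:|\lambda-z_p|\le e^{-u}\}\,\mathrm du\ge\frac{mJ}2-B\ge B .\qquad∎
$$
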